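# When Does Distributional Reinforcement Learning Converge in KL Divergence? Entropy Threshold, Critical Discounts and Rate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The distributional Bellman operator is non-expansive, but not contractive, in Kullback–Leibler (KL) divergence. The KL divergence between two runs of distributional policy evaluation therefore decreases to a limit, and we ask when that limit is zero. For finite irreducible problems with finitely many reward values, we show that the answer is governed by the entropy rate $h$ of the truncated return. If $h>\log(1/\gamma)$, the limit is zero for all initial densities at finite divergence. If $h<\log(1/\gamma)$, any two distinct compactly supported, state-independent initializations stay apart forever. At equality, the answer depends on the arithmetic of the discount factor $\gamma$. Convergence holds for every transcendental $\gamma$ and every rational $\gamma$ other than $1/2,1/3,\dots$, and it fails for some problem whenever $1/\gamma$ is a weak Perron number. Finally, we prove a polynomial rate above the threshold for algebraic data.

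## 1 INTRODUCTION

Distributional reinforcement learning (RL) evaluates a policy by iterating an operator on return distributions. This operator contracts in the Wasserstein and Cramér distances (Bellemare et al., 2017; Rowland et al., 2018), because discounting shrinks the real line. Likelihood-based methods measure error in KL divergence, which is invariant under scaling, and in this divergence the operator is not a contraction (Morimura et al., 2010).

Sun et al. (2021) nevertheless base their analysis of distributional RL on KL divergence. Their Proposition 1 supports this choice with two facts: the operator is non-expansive in supremal KL divergence, and KL convergence implies Wasserstein convergence. This leaves open whether the iterates converge in KL divergence at all.

The closest results come from fractal geometry. With independent rewards, the return has a self-similar law, and $h$ is its Garsia entropy (Garsia, 1963). Following Hochman (2014) and Varjú (2019b), its dimension was recently shown to be $\min\{1,h/\log(1/\gamma)\}$ without any separation assumption (OpenAI, 2026; Kittle & Kogler, 2026). For fair coin rewards, Kempton (2013) studied the same operator on densities, noted that it is non-expansive in $L^1$, and conjectured a pointwise limit for its iterates from the uniform density. Our question is also related to tail boundaries of sums of independent variables (Mineka, 1973; Connes & Woods, 1989) and to Poisson boundaries of expanding affine random walks with atomic steps (Brofferio, 2015).

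In this paper, we locate the threshold for KL convergence for Markov rewards and every real discount factor, and then analyze the threshold itself. KL convergence is strictly stronger than full dimension: it forces full entropy dimension, yet it can fail when every return distribution is uniform. It can also hold when the return has no density.

Two tools are borrowed from dimension theory. Summing small contributions over disjoint time blocks is the variance summation method of Kittle & Kogler (2025). Lemma 2 is an entropy inequality for independent sums of the kind used by Kittle & Kogler (2026). We prove both in the forms we need. Our contribution is the convergence theorem, its converse, the analysis at the threshold and the rate.

## 2 PRELIMINARY KNOWLEDGE

Fix a finite Markov decision process (MDP), a policy $\pi$ and a discount $\gamma\in(0,1)$, and put $\beta=1/\gamma$. The state-action pairs $X_t$ and rewards $R_t$ follow a walk on a finite graph. An edge $(x,r,y)$ carries the positive probability of receiving reward $r$ and moving from $x$ to $y$. We assume that there are finitely many edges and that the chain is irreducible. It may be periodic.

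We write $\mathbb P_x$ for the walk started at $x$, and $\mathbb P$ for the walk started from the stationary law $\rho$. Logarithms are natural.

**Truncated return vs. rescaled return.** Let
$$G_n=\sum_{t<n}\gamma^tR_t,\qquad W_n=\beta^nG_n,\qquad Z=\lim_n G_n .$$
For a family of laws $\eta=(\eta(x))_x$, the distributional Bellman operator $\mathfrak T=\mathfrak T^\pi$ satisfies
$$\mathfrak T^n\eta(x)=\mathrm{Law}_x\big(\gamma^n(W_n+Y)\big),\tag{1}$$
where $Y$ has law $\eta(X_n)$ given the walk. The return distributions $\eta^\pi(x)=\mathrm{Law}_x(Z)$ form a fixed point.

**Contraction vs. forgetting.** Let $D^\infty_{\rm KL}(\eta,\eta')=\max_xD_{\rm KL}(\eta(x)\|\eta'(x))$. By data processing, $\mathfrak T$ increases neither this divergence nor the maximal total variation distance.

No power $\mathfrak T^n$ is a KL contraction. Indeed, take two state-independent initializations supported in one interval that is shorter than every gap between values of $W_n$. By Eq. 1, their divergence is unchanged after $n$ steps. We therefore study the following weaker property.

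**Definition 1.** *(Forgetting) The operator $\mathfrak T$ forgets if $D^\infty_{\rm KL}(\mathfrak T^n\eta,\mathfrak T^n\eta')\to0$ for all families $\eta,\eta'$ of Lebesgue densities with $D^\infty_{\rm KL}(\eta,\eta')<\infty$.*

**Proposition 1.** *$\mathfrak T$ forgets if and only if $\max_x\|\mathfrak T^n\eta(x)-\mathfrak T^n\eta'(x)\|_1\to0$ for all families of densities $\eta,\eta'$.*

The proof is in Appendix B.

## 3 ENTROPY THRESHOLD

### 3.1 THE MAIN RESULT

The Shannon entropy $H(G_n)$ under $\mathbb P$ is subadditive, so we may define
$$h=\lim_n\frac{H(G_n)}n=\inf_n\frac{H(G_n)}n .$$
When distinct reward strings of equal length have distinct discounted sums, $h$ is the entropy rate of the reward sequence.

**Theorem 1.** *(Entropy Threshold) For every $\gamma\in(0,1)$:*

*(1) If $h>\log(1/\gamma)$, then $\mathfrak T$ forgets.*

*(2) If $h<\log(1/\gamma)$, then $\mathfrak T$ does not forget. Moreover, for any distinct compactly supported laws $\zeta,\zeta'$, the initializations $\eta\equiv\zeta$ and $\eta'\equiv\zeta'$ satisfy $\lim_nD^\infty_{\rm KL}(\mathfrak T^n\eta,\mathfrak T^n\eta')>0$.*

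The proof is in Appendix E. It rests on the next two lemmas.

### 3.2 FROM ENTROPY TO FORGETTING

By Eq. 1, forgetting means that $W_n$ blurs $Y$ at every fixed scale. A single distant reward moves $W_n$ by an exponentially large amount, so the blurring must come from long reward strings whose sums nearly agree.

To measure this, define the *pair mass* of a finitely valued variable $X$ by
$$m(X;s)=\max\ \mathbb P\big(s/2<|X'-X''|\le s\big),$$
where the maximum is over exchangeable pairs whose marginals are the law of $X$. Let $m_L(s)$ be the pair mass of the conditional law of $W_L$ given $(X_0,X_L)$, averaged over these endpoints. A scale is *dyadic* if it is an integer power of $2$.

**Lemma 1.** *(Pairs Imply Forgetting) Suppose there is $c>0$ such that, for every $s_0>0$, some $L\ge1$ satisfies one of the following:*

*(a) $\sum_{s\le s_0,\ s\text{ dyadic}}m_L(s)\ge cL$;*

*(b) $m_L(s)\ge c$ for some $s\le s_0$.*

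*Then $\mathfrak T$ forgets.*

To find pairs, we use entropy at a scale, as in Varjú (2019a):
$$H(X;s)=\int_0^1H(\lfloor X/s+u\rfloor)\,du,\qquad e(X;s)=H(X;s)-H(X;2s).$$

**Lemma 2.** *(Entropy Implies Pairs) Let $X$ be finitely valued, let $S_k$ be a sum of $k$ independent copies of $X$, and put $M(X;s)=\sum_{l\ge0}2^{-l}m(X;2^{-l}s)$. Then:*

*(1) $e(X;s/4)\le6\sqrt{M(X;s)}$.*

*(2) $e(X;s/4)\le\frac{32}k\,e(S_k;s)+36k^2M(X;s)$.*

The proofs are in Appendices C and D.

## 4 CRITICAL DISCOUNTS

A *weak Perron number* is a real algebraic integer $\beta>1$ whose Galois conjugates all have modulus at most $\beta$. We call $\gamma$ *regular* if either

- $\gamma$ is transcendental, or
- $\gamma$ is algebraic, has no conjugate of modulus one, and $1/\gamma$ is not a weak Perron number.

Every rational discount other than $1/2,1/3,\dots$ is regular.

**Theorem 2.** *(Behavior at the Threshold)*

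*(1) If $\gamma$ is regular and $h=\log(1/\gamma)$, then $\mathfrak T$ forgets.*

*(2) If $1/\gamma$ is a weak Perron number, there is an irreducible MDP with $h=\log(1/\gamma)$ in which every $\eta^\pi(x)$ is uniform on an interval and, for some family of densities $\eta$,*
$$D^\infty_{\rm KL}(\mathfrak T^n\eta,\eta^\pi)=\log2\quad\text{for all }n.$$

To prove (1), we show that failure to forget bounds every atom of $G_n$ by $O(\gamma^n)$. This forces the number of values of $G_n$ to grow like $\beta^n$. A finite automaton counts these values, so $\beta$ must be a weak Perron number.

**Corollary 1.** *Let $\gamma$ be regular. Then $\mathfrak T$ forgets if and only if $h\ge\log(1/\gamma)$. In particular, if the true return distributions have densities, then $\mathfrak T^n\eta\to\eta^\pi$ in total variation for every family of densities $\eta$. The convergence also holds in KL divergence whenever $D^\infty_{\rm KL}(\eta,\eta^\pi)<\infty$.*

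Both results are proved in Appendix F.

**Clipped rewards.** Let $\gamma=0.99$ and let rewards lie in $\{-1,0,1\}$. By the rational root theorem, $G_n$ determines the reward string. Thus $\mathfrak T$ forgets exactly when the reward sequence has entropy rate at least $\log(100/99)\approx0.01005$. For independent rare unit rewards, the threshold is about one reward every 760 steps.

**Forgetting without a density.** Let $\gamma=2/3$, and take independent $\{0,1\}$ rewards of entropy exactly $\log(3/2)$. Then $\mathfrak T$ forgets. By the central limit theorem, strings of probability at least $\gamma^n\exp(n^{1/4})$ carry mass tending to $1/2$. Their possible returns occupy a set of length $O(\exp(-n^{1/4}))$, so $Z$ has no density.

## 5 RATE OF CONVERGENCE

Section 2 rules out a rate that is uniform over all initial densities. Mild regularity restores one.

**Theorem 3.** *(Polynomial Rate) Suppose that $\gamma$ and the rewards are algebraic and that $h>\log(1/\gamma)$. There is $c>0$, depending only on the MDP and the policy, such that*
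$$\max_x\|\mathfrak T^n\eta(x)-\mathfrak T^n\eta'(x)\|_1=O(n^{-c})$$
*whenever the initial densities have bounded variation and finite first moments. If also $\eta(x)\le C\eta'(x)$ for some $C$ and all $x$, then $D^\infty_{\rm KL}(\mathfrak T^n\eta,\mathfrak T^n\eta')=O(n^{-c})$.*

The proof is in Appendix G.

## 6 DISCUSSIONS AND CONCLUSION

A smaller discount speeds up Wasserstein convergence, but it raises the entropy that the rewards must supply for KL convergence. The two notions of convergence thus rely on different mechanisms.

Our results concern exact policy evaluation, without projection or function approximation. For a reducible chain, forgetting holds exactly when it holds on every closed class, since the walk enters such a class almost surely.

Two questions remain open, both at the exact equality $h=\log(1/\gamma)$. We do not classify which MDPs fail to forget when $1/\gamma$ is a weak Perron number. We also do not settle the other algebraic discounts that have a conjugate on the unit circle.

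## A NOTATION AND ENTROPY AT A SCALE

Let $D$ be the number of state-action pairs and $q$ the number of reward values. Let $p_*$ be the smallest edge probability, $\rho_*=\min_x\rho(x)$ and $B=\max|r|/(1-\gamma)$. Put $u_n=H(W_n;1)$.

Write $\varphi(a)=-a\log a$ and $\psi(a,b)=\varphi(a)+\varphi(b)-\varphi(a+b)$. The function $\psi$ is concave, homogeneous of degree one, and nondecreasing in each argument. The binary entropy $H_b(p)=\psi(p,1-p)$ satisfies
$$2\log2\cdot\min(p,1-p)\le H_b(p)\le\min\{\varphi(p)+p,\ 2\sqrt{p(1-p)}\}.\tag{2}$$
If $X$ has law $\mu$, then $H(X;s)=s^{-1}\int\varphi(\mu[t,t+s))\,dt$. Hence
$$e(X;s)=\frac1{2s}\int\psi\big(\mu[t-s,t),\mu[t,t+s)\big)\,dt.\tag{3}$$
All variables below are bounded or have rapidly decaying tails, so these entropies are finite. We use five facts.

**(E1)** Both $H(X;s)$ and $e(X;s)$ are translation invariant and concave in the law of $X$. Also $0\le e(X;s)\le\log2$.

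**(E2)** If $|X-X'|\le Cs$ and $C^{-1}\le s/s'\le C$, then $|H(X;s)-H(X';s')|=O_C(1)$. Indeed, each cell index leaves boundedly many choices for the other.

**(E3)** If $X$ is finitely valued, then $H(X;s)\le H(X)$, with equality for small $s$.

**(E4)** Let $\Delta=H(X;s)-H(X;2^is)$, and let $\Delta_F$ be the same quantity for $X$ conditioned on an event $F$ of probability $p>0$. If $\Delta\ge i\log2-p$, then
$$\Delta_F\ge i\log2-\log(1/p)-2.$$
To see this, note that $\Delta$ is the average entropy of a fine cell given the coarse cell, which contains $2^i$ fine cells. Revealing whether $F$ occurs gives $\Delta\le p\Delta_F+(1-p)i\log2+H_b(p)$. Now apply Eq. 2.

**(E5)** If $X$ has density $f$, then $e(X;s)\ge(1-\frac12\|f-f(\cdot-s)\|_1)\log2$. This follows from Eq. 3, the lower bound in Eq. 2, and the identity $2\min(a,b)=a+b-|a-b|$.

Since $|W_n|\le B\beta^n$ and $|\beta^nZ-W_n|\le B$, we have
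$$u_n\le H(G_n),\qquad u_n\le n\log\beta+O(1),\qquad u_n=H(Z;\gamma^n)+O(1).\tag{4}$$

Finally, write $\hat f(\xi)=\int f(z)e^{-i\xi z}dz$. Fix an even real Schwartz function $K$ such that $\hat K=1$ on $[-1,1]$ and $\hat K=0$ outside $[-2,2]$. Put $K_j(z)=2^jK(2^jz)$. If $f\in L^1$ has integral zero, then $f*K_j\to f$ and $f*K_{-j}\to0$ in $L^1$ as $j\to\infty$. Therefore
$$f=\sum_{j\in\mathbb Z}f*(K_{j+1}-K_j)\quad\text{in }L^1.\tag{5}$$
The $j$-th term has Fourier support in $2^j\le|\xi|\le2^{j+2}$.

## B PROOF OF PROPOSITION 1

*Proof.* Suppose $\mathfrak T$ forgets. Apply Definition 1 to $\eta$ and $(\eta+\eta')/2$, whose divergence is at most $\log2$. Pinsker's inequality then gives $L^1$ convergence.

Conversely, assume $L^1$ convergence and $D^\infty_{\rm KL}(\eta,\eta')<\infty$. Fix $x$, draw $Y$ from $\eta'(X_n)$, and set
$$\Lambda_n=\frac{d\eta(X_n)}{d\eta'(X_n)}(Y),\qquad\lambda_n=\mathbb E_x[\Lambda_n\mid W_n+Y].$$
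Then $\lambda_n$ is the likelihood ratio of the two iterates, so $\mathbb E_x|\lambda_n-1|\to0$. Their KL divergence is $\mathbb E_x\Psi(\lambda_n)$, where $\Psi(u)=u\log u-u+1\ge0$.

The law of $\Psi(\Lambda_n)$ is a mixture of $D$ fixed integrable laws, so these variables are uniformly integrable. By Jensen's inequality, $\Psi(\lambda_n)\le\mathbb E_x[\Psi(\Lambda_n)\mid W_n+Y]$. Thus $\Psi(\lambda_n)$ is uniformly integrable too. It tends to zero in probability, and hence in mean. $\square$

## C PROOF OF LEMMA 1

*Proof.* Extend $\mathfrak T$ linearly to families $f=(f_x)$ of $L^1$ functions. It is non-expansive in the norm $\|f\|=\sum_x\rho(x)\|f_x\|_1$, and Eq. 1 gives
$$\|(\mathfrak T^nf)_x\|_1=\|\mathbb E_xf_{X_n}(\cdot-W_n)\|_1.\tag{6}$$
Say that $f$ has *band* $\omega$ if every $\hat f_x$ is supported in $\omega\le|\xi|\le4\omega$. We will find $\delta>0$, independent of $\omega$ and $f$, such that every $f$ with band $\omega$ satisfies
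$$\|\mathfrak T^nf\|\le(1-\delta)\|f\|\quad\text{for some }n.\tag{7}$$
Since $\mathfrak T^nf$ has band $\beta^n\omega$, iterating Eq. 7 gives $\|\mathfrak T^nf\|\to0$. By Eq. 5 and non-expansiveness, the same holds whenever every $f_x$ has integral zero. Proposition 1 then proves the lemma.

**Step 1: fair coins damp a band.** Put $b=\gamma^{D+1}/4$. Let $\sigma$ be the convolution of $N$ laws, the $i$-th uniform on $\{\pm t_i/2\}$, where $b/\omega\le t_i\le1/(2\omega)$. We claim there is $N_0\ge1$, depending only on $b$, such that
$$\|g*\sigma\|_1\le\tfrac12\|g\|_1\quad\text{if }N\ge N_0\text{ and }g\text{ has band }\omega.\tag{8}$$
Rescale so that $\omega=1$. Take a Schwartz function $\chi$ whose transform equals one on $1\le|\xi|\le4$ and is supported in $1/2\le|\xi|\le5$. On that support, $|\cos(t_i\xi/2)|\le\kappa:=\cos(b/4)<1$. The Cauchy–Schwarz inequality and Plancherel's theorem give
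$$\|\chi*\sigma\|_1\le C\big(\|\hat\chi\hat\sigma\|_2+\|(\hat\chi\hat\sigma)'\|_2\big)\le C'(1+N)\kappa^{N-1}.$$
Since $g=g*\chi$, Eq. 8 follows.

**Step 2: disjoint blocks.** Extend the stationary walk to negative times, and put $\tau=\gamma^D/(2\omega)$. The block of times $-j-L,\dots,-j-1$ contributes a copy of $\beta^jW_L$ to a sum of the form $\sum_{-n\le t<0}\beta^{-t}R_t$.

Given an integer $J\ge0$, apply the hypothesis with $s_0=\tau\gamma^J$. For $s\le s_0$, let $j(s)\ge J$ be the largest integer with $\beta^{j(s)}s\le\tau$. Given its endpoint states, the block at offset $j(s)$ admits an exchangeable pair whose distance lies in $(\tau/(2\beta),\tau]$ with average probability at least $m_L(s)$. Call this average probability the block's *mass*.

In case (b), we obtain one block of mass at least $c$.

In case (a), only finitely many dyadic scales have $m_L(s)>0$, and at most $1+\log_2\beta$ of them share an offset. Keep the best scale for each offset, and then the best residue class of offsets modulo $L$. The resulting blocks are disjoint and have total mass at least $c/(1+\log_2\beta)$.

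Repeat with $J$ beyond all blocks already chosen. After a number of rounds bounded independently of $\omega$, we have finitely many disjoint blocks, with masses $m_i$ of total $\bar m\ge2N_0$. Let $-n$ be the earliest time that they use.

**Step 3: revealing everything except the coins.** Reveal the endpoint states of the blocks and all edges outside the blocks. The block sums are now independent. For each block, draw the chosen exchangeable pair and reveal it as an unordered pair. Independent fair coins then select the actual sums.

Let $E_i$ be the event that pair $i$ has distance in $(\tau/(2\beta),\tau]$, and let $N=\sum_i1_{E_i}$. Then $\mathbb P(E_i)=m_i$. Given the first state of block $i$, the probability of $E_i$ is at most $m_i/\rho_*$. The Markov property therefore gives $\mathbb P(E_i\cap E_j)\le m_im_j/\rho_*$ for $i\ne j$. Thus $\mathbb EN^2\le2\bar m^2/\rho_*$, and the Paley–Zygmund inequality yields
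$$\mathbb P(N\ge N_0)\ge\rho_*/8.$$

Choose $y_0$ with $\mathbb P(N\ge N_0,X_0=y_0)\ge\rho_*/(8D)$, and choose $y$ maximizing $\|f_y\|_1$. There is a path from $y_0$ to $y$ of some length $0\le l<D$. Hence
$$\mathbb P(N\ge N_0,\ X_l=y)\ge\frac{\rho_*p_*^D}{8D}=:2\delta.$$

Apply Eq. 6 to the walk from time $-n$ to time $l$. The pair distances are multiplied by $\beta^l$, so those counted by $N$ lie in $[b/\omega,1/(2\omega)]$. Condition on everything revealed, which includes $X_{-n}$ and $X_l$. Convexity of the norm and Eq. 8 give
$$\|\mathfrak T^{n+l}f\|\le\mathbb E\Big[\|f_{X_l}\|_1\big(1-\tfrac121_{\{N\ge N_0\}}\big)\Big]\le\|f\|-\delta\|f_y\|_1\le(1-\delta)\|f\|.$$
This is Eq. 7. $\square$

## D PROOF OF LEMMA 2

*Proof.* Let $\mu$ be the law of $X$. Draw a uniformly shifted grid of mesh $s$, draw a cell according to $\mu$, and let $\nu$ be $\mu$ conditioned on that cell. Given $\nu$, draw $X',X''$ independently from it. This pair is exchangeable, has marginals $\mu$, and satisfies $|X'-X''|<s$. Hence
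$$\mathbb E|X'-X''|\le sM(X;s).\tag{9}$$

Put $\Phi(\nu)=\int H_b(F_\nu(t))\,dt$, where $F_\nu$ is the distribution function. By homogeneity of $\psi$,
$$\mathbb E\Phi(\nu)=\frac1s\int\!\!\int_a^{a+s}\psi\big(\mu[a,t),\mu[t,a+s)\big)\,dt\,da.$$
Restrict to $t-a\in[s/4,3s/4]$. Monotonicity of $\psi$ and Eq. 3 give
$$\mathbb E\Phi(\nu)\ge\tfrac s4\,e(X;s/4).\tag{10}$$

(1) We have $2\int F_\nu(1-F_\nu)=\mathbb E[\,|X'-X''|\mid\nu]$. Eq. 2, the Cauchy–Schwarz inequality and Eq. 9 give $\mathbb E\Phi(\nu)\le s\sqrt{2M(X;s)}$. Combine this with Eq. 10.

(2) Condition on $k$ independent copies $\nu_1,\dots,\nu_k$ of $\nu$. Let $Y_i$ be independent variables with these laws, each translated to have median zero. Then $|Y_i|<s$. Put $Y=\sum_iY_i$ and $A=\sum_i\mathbb E|Y_i|$.

For $t>0$, let $p_i(t)=\mathbb P(Y_i>2t)$ and $Q(t)=\sum_ip_i(t)$. Suppose $2kA<t<s/2$. By Markov's inequality, with probability at least $1/2$ all $|Y_j|$ are below $t/k$. On this event, $Y\in[t-s,t)$.

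For each $i$, consider the event that $Y_i>2t$ and $|Y_j|<t/k$ for all $j\ne i$. These events are disjoint, have probabilities at least $p_i(t)/2$, and imply $Y\in[t,t+s)$. The integrand of Eq. 3 for $Y$ is therefore at least
$$\tfrac12\psi(1,Q(t))\ge\tfrac12\varphi(Q(t))\ge\tfrac12\Big(\sum_i\varphi(p_i(t))-Q(t)\log k\Big).$$
This bound is trivial for $t\ge s/2$, where all $p_i(t)$ vanish. On the omitted range $0<t\le2kA$, we have $\sum_i\varphi(p_i(t))\le k$.

Integrate over $t>0$, repeat the argument for negative $t$, and use $H_b(p)\le\varphi(p)+p$. This gives
$$2s\,e(Y;s)\ge\tfrac14\Big(\sum_i\Phi(\nu_i)-A\Big)-2k^2A-\tfrac14A\log k.$$
Consequently,
$$\sum_i\Phi(\nu_i)\le8s\,e(Y;s)+9k^2A.$$

Now average over the $\nu_i$. By (E1), the average of $e(Y;s)$ is at most $e(S_k;s)$. A median minimizes mean absolute deviation, so Eq. 9 bounds the average of $A$ by $ksM(X;s)$. Eq. 10 completes the proof. $\square$

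## E PROOF OF THEOREM 1

*Proof.* (1) By Eq. 4, it is enough to prove the stronger implication
$$\liminf_Lu_L/L<h\quad\Longrightarrow\quad\mathfrak T\text{ forgets}.\tag{11}$$
We may take $s_0$ dyadic when checking Lemma 1. Sum Lemma 2(2) over dyadic $s\le s_0$. The entropy terms telescope, and (E3) gives
$$H(X)-H(X;s_0/2)\le\frac{32}kH(S_k)+72k^2\sum_{s\le s_0}m(X;s).$$

Apply this to $W_L$ conditioned on $(X_0,X_L)$. A sum of $k$ rewards takes at most $(k+1)^q$ values, so $H(S_k)\le Lq\log(k+1)$. Also $H(W_L\mid X_0,X_L)\ge Lh-2\log D$. Averaging over the endpoints and using (E1), we obtain
$$72k^2\sum_{s\le s_0}m_L(s)\ge Lh-u_L-\frac{32q\log(k+1)}kL-2\log D-\log^+\frac2{s_0}.\tag{12}$$

Choose $\epsilon>0$ such that $u_L\le(h-3\epsilon)L$ for infinitely many $L$. Fix $k$ with $32q\log(k+1)/k\le\epsilon$. For every $s_0$, the right side of Eq. 12 is at least $\epsilon L$ for all sufficiently large such $L$. Lemma 1(a) applies with $c=\epsilon/(72k^2)$.

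(2) Suppose that the limit is zero for some $\zeta\ne\zeta'$. We show that $h\ge\log\beta$.

Let $\mu_n$ be the stationary law of $W_n$, and put $\sigma=\zeta-\zeta'$. By Pinsker's inequality and Eq. 1, $\sigma*\mu_n\to0$ in total variation. The function $\hat\sigma$ is entire and not identically zero, so it has no zeros in $0<|\xi|\le2\omega$ for some $\omega>0$.

Let $V$ be independent of the walk, with a Schwartz density $v$ whose transform is supported in $[-\omega,\omega]$. Fix $s>0$ and put $f=v-v(\cdot-s)$. The transform of $f-f*K_{-j}$ is smooth and compactly supported in $0<|\xi|\le\omega$. Dividing by $\hat\sigma$ shows that $f-f*K_{-j}=g_j*\sigma$ for a Schwartz function $g_j$. Thus
$$\limsup_n\|f*\mu_n\|_1\le\|f*K_{-j}\|_1,$$
and the right side tends to zero as $j\to\infty$. By (E5), $e(W_n+V;s)\to\log2$ for every $s$. Hence, for every fixed $i$,
$$H(W_n+V;1)-H(W_n+V;2^i)\to i\log2.\tag{13}$$

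For large $i$, choose $l\ge1$ with $\beta^l\le2^i<\beta^{l+1}$. The first term of Eq. 13 is at most $u_n+H(\lfloor V\rfloor)+\log2$. By (E1), the second is at least $H(W_n;2^i)$. Since $|W_n-\beta^lW_{n-l}|\le B\beta^l$, (E2) gives $H(W_n;2^i)\ge u_{n-l}-O(1)$.

It follows that $u_n-u_{n-l}\ge l\log\beta-C$ for all large $n$, with $C$ independent of $i$. Therefore $\liminf_nu_n/n\ge\log\beta-C/l$. Letting $i\to\infty$ and using Eq. 4 shows that $Z$ has entropy dimension one and that $h\ge\log\beta$. $\square$

## F PROOF OF THEOREM 2 AND COROLLARY 1

*Proof of Theorem 2(1).* Assume that $h=\log\beta$, that $\mathfrak T$ does not forget, and that $\gamma$ is transcendental or has no conjugate of modulus one. We show that $\beta$ is a weak Perron number.

**Step 1: almost uniform windows.** Eqs. 4 and 11 give $u_n/n\to\log\beta$, and hence $H(Z;2^{-n})=n\log2-o(n)$. The nonnegative numbers $\log2-e(Z;2^{-j})$ thus have Cesàro mean zero.

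Let $d_L$ be the dyadic number in $(\gamma^L/2,\gamma^L]$. For fixed $i$, each dyadic scale lies in boundedly many of the windows $[2^{-i}d_L,d_L]$. Therefore, for every $i$ and every $\epsilon>0$, some $L\ge1$ satisfies
$$H(Z;2^{-i}d_L)-H(Z;d_L)\ge i\log2-\epsilon.\tag{14}$$

**Step 2: there are no heavy atoms.** We claim that
$$\mathbb P_y(G_n=g,\ X_n=y)\le\gamma^n\quad\text{for all }y,n,g.\tag{15}$$
Suppose instead that one such probability equals $\gamma^ne^{\theta n}$ with $\theta>0$. Repeat this event. For every multiple $l$ of $n$, we obtain an event of $\mathbb P_y$-probability $w=\gamma^le^{\theta l}$ on which $G_l$ is constant.

Choose $i$ with $2^i\le\beta^l<2^{i+1}$, and put $a=\rho_*/D$. Take $L$ from Eq. 14 with $\epsilon=aw$. Choose $x$ with $\mathbb P(X_0=x,X_L=y)\ge a$. Let $F$ be the event that these endpoints occur and that the next $l$ steps realize the repeated event. Then $\mathbb P(F)\ge aw$.

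Given $F$, the variable $\beta^LZ$ differs from a fixed translate of $W_L$ by at most $B\gamma^l$. Moreover, the law of $W_L$ given $F$ is its law given $(X_0,X_L)=(x,y)$. Let $X$ have this law, and put $s_L=\beta^Ld_L\in(1/2,1]$. By (E4) and (E2),
$$\sum_{j=1}^ie(X;2^{-j}s_L)\ge i\log2-\log\frac1{aw}-O(1)\ge\theta l-O(1),$$
with constants independent of $l$ and $L$.

The sum has at most $l\log_2\beta$ terms, each at most $\log2$. Given any $j_0$, a sufficiently large $l$ therefore yields some $j>j_0$ with
$$e(X;2^{-j}s_L)\ge c_1:=\theta/(2\log_2\beta).$$
By Lemma 2(1), $m(X;s)\ge c_1^2/72$ for some $s\le2^{2-j}$. Thus $m_L(s)\ge ac_1^2/72$ at arbitrarily small scales $s$, for suitable $L$. By Lemma 1(b), $\mathfrak T$ forgets. This contradiction proves Eq. 15.

Any path can be closed into a loop by fewer than $D$ further edges, chosen according to its endpoints. Hence, for a constant $C_1$,
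$$\mathbb P_x(G_n=g)\le C_1\gamma^n\quad\text{for all }x,n,g.\tag{16}$$

**Step 3: there are finitely many carries.** This step follows the standard argument for numeration systems (Frougny, 1992). Take two reward strings of length $n$ with equal discounted sums, and let $a_t$ be their termwise differences. Their *carry* at time $j\in\{0,\dots,n\}$ is
$$c_j=\sum_{t<j}\beta^{j-t}a_t=-\sum_{j\le t<n}\gamma^{t-j}a_t.\tag{17}$$
We show that the set $\mathcal C$ of all carries is finite. Expand the rewards in a basis of their span over $\mathbb Q(\gamma)$. Eq. 17 holds in each coordinate, so we may assume that the $a_t$ lie in a fixed finite subset of $\mathbb Q(\gamma)$.

If $\gamma$ is transcendental, clear denominators so that $a_t\in\mathbb Z[\gamma]$. The second expression in Eq. 17 is a polynomial in $\gamma$ with bounded integer coefficients. The first expression bounds its degree. Only finitely many such polynomials exist.

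If $\gamma$ is algebraic, clear denominators so that the $a_t$ are algebraic integers. At each non-archimedean absolute value, one of $\beta,\gamma$ has size at most one, and the corresponding expression gives $|c_j|\le1$. Thus $c_j$ is an algebraic integer. At each complex embedding, one of $\beta,\gamma$ has modulus strictly below one, and a geometric series bounds $c_j$. A number field contains only finitely many algebraic integers with bounded conjugates.

**Step 4: counting the values of $G_n$.** Let $N_n$ be the number of attainable values. Eq. 16 gives $N_n\ge\beta^n/C_1$. For the upper bound, define
$$Q_n(g)=\max_x\mathbb P_x\big(G_n\in g+\gamma^n\mathcal C-\mathcal C\big).$$
By Eq. 16, $Q_n(g)\le C_2\gamma^n$ for some $C_2\ge1$.

Split a fixed path of length $n$ and discounted sum $g$ into consecutive blocks. Let their lengths be $n_i$, and let $g_i$ be their sums, each discounted from the start of its block. For any other path with total $g$, Eq. 17 places the $i$-th block sum in $g_i+\gamma^{n_i}\mathcal C-\mathcal C$. The Markov property gives
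$$\mathbb P(G_n=g)\le\prod_iQ_{n_i}(g_i).\tag{18}$$

Suppose some path $\mathbf w$, of length $l$ and sum $g$, has $Q_l(g)\le\gamma^l/(2C_2)$. For a path of length $n$, let $N$ count the copies of $\mathbf w$ that start at multiples of $l$. Split the path into these copies and at most $N+1$ remaining blocks. By Eq. 18, the probability of its total is at most $C_2\gamma^n2^{-N}$. Taking logarithms and expectations gives
$$H(G_n)\ge n\log\beta+\lfloor n/l\rfloor\,\mathbb P(\mathbf w)\log2-\log C_2,$$
which contradicts $h=\log\beta$.

Hence $Q_l(g)>\gamma^l/(2C_2)$ for every $l$ and every attainable $g$. The sum of $Q_l(g)$ over these $g$ is at most $D|\mathcal C|^2$. Therefore $N_l=O(\beta^l)$, and $N_n^{1/n}\to\beta$.

**Step 5: an automaton counts the values.** A finite automaton recognizes the pairs of equally long paths with equal sums. It stores the two current states and a carry in $\mathcal C$, and it updates the carry by $c\mapsto\beta(c+r-r')$. It rejects on leaving $\mathcal C$, and it starts and accepts at carry zero.

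Order the edges. Regular languages are closed under intersection, projection and complement. Hence the paths that are lexicographically least among those with the same length and sum form a regular language. This language has exactly $N_n$ words of length $n$.

Take a deterministic automaton for it, and delete the states that lie on no accepting run. The spectral radius of its nonnegative integer adjacency matrix is $\limsup_nN_n^{1/n}=\beta$. By the Perron–Frobenius theorem, $\beta$ is an eigenvalue. Thus $\beta$ is an algebraic integer, and its conjugates are also eigenvalues, so they have modulus at most $\beta$. $\square$

*Proof of Theorem 2(2).* By Lind (1984), every weak Perron number $\beta$ is the spectral radius of an irreducible nonnegative integer matrix $A$. Take a positive vector $\ell$ with $A\ell=\beta\ell$.

Partition $[0,\ell_x)$ into intervals, using $A_{xy}$ intervals of length $\gamma\ell_y$ for each $y$. For each such interval $[r,r+\gamma\ell_y)$, create an edge $(x,r,y)$ of probability $\gamma\ell_y/\ell_x$. This defines an irreducible MDP with one action per state. The uniform laws on $[0,\ell_x)$ are fixed by $\mathfrak T$, so by Eq. 1 they equal $\eta^\pi$.

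The paths of length $n$ from $x$ correspond to the disjoint intervals $G_n+\gamma^n[0,\ell_{X_n})$, and they have probabilities $\gamma^n\ell_{X_n}/\ell_x$. Hence $h=\log\beta$.

Let $\eta(x)$ be uniform on $[0,\ell_x/2)$. Then $\mathfrak T^n\eta(x)$ has density $2/\ell_x$ on the left half of each of these intervals, and density zero elsewhere. Its divergence from $\eta^\pi(x)$ is $\log2$. $\square$

*Proof of Corollary 1.* The equivalence combines Theorems 1 and 2(1). A bounded variable with a density satisfies $H(Z;s)\sim\log(1/s)$ as $s\to0$ (Rényi, 1959). If the return distributions have densities, Eq. 4 therefore gives $h\ge\log\beta$. Now take $\eta'=\eta^\pi$ in Definition 1 and Proposition 1. $\square$

## G PROOF OF THEOREM 3

*Proof.* We track the number of steps used in Appendix C. Until the last two paragraphs, constants depend only on the MDP and the policy.

By Eqs. 4 and 12, Lemma 1(a) holds with $L\le C(1+\log^+(1/s_0))$. A nonzero difference between two values of $W_L$ lies in a fixed number field and has logarithmic height $O(L)$. Liouville's inequality bounds its modulus below by $e^{-CL}$. Thus $m_L(s)=0$ for $s<e^{-CL}$.

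Put $a=1+|\log\omega|$. These two bounds show that a round of Step 2 in Appendix C, started at depth $J$, uses blocks of depth at most $C(a+J)$. The number of rounds is bounded, so Eq. 7 holds with $n\le Ca$. The new band $\beta^n\omega$ has parameter at most $C'a$.

Consequently, $i$ successive applications of Eq. 7 take at most $A^ia$ steps, for a constant $A>1$. There is therefore $c>0$ such that every $f$ with band $\omega$ satisfies
$$\|\mathfrak T^nf\|\le C\Big(\frac{1+|\log\omega|}n\Big)^c\|f\|\quad\text{for all }n\ge1.\tag{19}$$

Now let $f=\eta-\eta'$. For $j\ge0$, bounded variation gives $\|f-f*K_j\|=O(2^{-j})$. Zero integrals and finite first moments give $\|f*K_{-j}\|=O(2^{-j})$. The $j$-th term of Eq. 5 thus has norm $O(2^{-|j|})$. Applying Eq. 19 to each term and summing gives $\|\mathfrak T^nf\|=O(n^{-c})$.

Finally, $\mathfrak T$ preserves the bound $\eta\le C\eta'$. On $[0,C]$, the function $\Psi$ of Appendix B is at most a constant times $|u-1|$. The KL divergence therefore obeys the same rate. $\square$
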